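# Sharp exponents for Lipschitz continuous control of diffusions and the stability threshold of Hamilton–Jacobi Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting controls to be $L$-Lipschitz in time gives a continuous-time control problem a nontrivial $Q$-function $Q^L$. We determine how much value this restriction loses for controlled, possibly degenerate diffusions with bounded actions, assuming nothing about optimal controls. For Lipschitz data the sharp order is $L^{-1/4}$. It is $L^{-1/3}$ if the volatility is uncontrolled or uniformly elliptic. We also find the sharp exponent for every higher degree of smoothness in the state. We then study Hamilton–Jacobi $Q$-learning, which replaces maximization by one gradient step, and find its exact stability thresholds over a class of averaging regressions. Beyond the larger threshold, the iteration can start next to the exact solution and converge to the value of the worst control.

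## 1. Introduction

In continuous time the usual $Q$-function does not depend on the action, since an action held for one instant has no effect [17]. Jia and Zhou [12] replace it by an advantage rate. Kim, Shin and Yang [13] keep a true $Q$-function $Q^L(x,a)$ by allowing only $L$-Lipschitz controls, a class studied earlier in differential games [4]. This leads to their algorithm HJDQN, which needs neither an actor nor a maximization over actions. Cho and Kim [6] studied the dependence on $L$ for deterministic systems and extended the algorithm to $\ell^p$ constraints. They proved that $Q^L$ tends to the unrestricted value $Q$, and gave a rate under a decay condition on the data and a regularity assumption on an optimal control. They also noted that the best choice of $L$ is unknown, and asked what causes the instability in their experiments.

For diffusions, the closest quantitative results concern other restrictions. Building on Krylov's shaking of coefficients [14], Barles and Jakobsen [2] showed that a switching cost $k$ loses $O(k^{1/3})$. Jakobsen, Picarelli and Reisinger [11] showed that holding actions for a time $h$ loses $O(h^{1/4})$. Interpolating such controls at speed $L$ gives $h^{1/4}+(Lh)^{-1/2}$, hence only $L^{-1/6}$. Policies that are Lipschitz in the state, rather than in time, are treated in [15].

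In this paper we find the sharp exponent of $Q-Q^L$ for data of class $C^s$ in the state and Lipschitz in the action (Theorems 4.3 and 4.5).

| Volatility | Lipschitz data | $1<s<2$ | $2\le s\le\infty$ |
|---|---|---|---|
| controlled, possibly degenerate | $1/4$ | $s/4$ | $1/2$ |
| uncontrolled, possibly degenerate | $1/3$ | $s/(s+2)$ | $1/2$ |
| controlled, uniformly elliptic | $1/3$ | $s/(s+2)$ | $1/2$ |

Upper and lower bounds agree up to constants for Lipschitz data and in the last row. Elsewhere they agree up to a logarithm. As in [6], the discount is taken large, although the last row does not need this.

For Lipschitz data, the upper bounds in the first two rows are close in spirit to [2]. The other cases need two further ideas. First, shaking at scale $\varepsilon$ costs $\varepsilon$ however smooth the data are. We avoid this by making the shape of the mollifier an additional variable in the comparison argument. Second, we use a mollifier that dominates its own derivatives. The error caused by the speed limit is then bounded pointwise by the residual of the equation, and can be absorbed.

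A similar domination governs the learning algorithm. The convergence theorem of [13] uses exact maximization. The gradient step is not monotone, so [3] does not apply; see [5] for recent work on schemes that are close to monotone ones. We model the regression step by an averager in the sense of Gordon [10], and let $\kappa$ be the ratio of the action step $Lh$ to the resolution of the averager. We prove (Theorem 5.4) that convergence to $Q^L$ is guaranteed exactly when $2\kappa e^\kappa\le1$. For convergence to $Q$, the threshold is $\kappa e^\kappa=1$.

### Organization of paper

Section 2 gives the setting and Section 3 the basic estimates. The sharp rates are proved in Section 4. Section 5 treats the algorithm, with one lemma deferred to the Appendix. Section 6 lists what remains open.

### Notations

- $|\cdot|$ is the Euclidean or Frobenius norm. For a fixed $p\in[1,\infty]$, $\|\cdot\|$ is the $\ell^p$ norm on $\mathbb R^m$ and $\|\cdot\|_*$ is its dual.
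- $A=[-1,1]^m$, and $\Pi:\mathbb R^m\to A$ is coordinatewise clipping.
- $GL_n$ is the set of invertible $n\times n$ matrices, and $w^a=w(\cdot,a)$.
- Unspecified positive constants may depend on the dimensions, on $\gamma$, and on the constants in the assumptions. They do not depend on $L$, $h$, $K$ or any regularization parameter.

## 2. Setup and preliminaries

Let $W$ be a $d$-dimensional Brownian motion. A control is a progressively measurable process $a_t$ in $\mathbb R^m$. Its trajectory and payoff are
$$dX_t=f(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t,\quad X_0=x,\qquad \mathbb E\int_0^\infty e^{-\gamma t}r(X_t,a_t)\,dt .$$
Let $Q(x)$ be the supremum of the payoff over all controls. Let $Q^L(x,a)$ be the supremum over controls with $a_0=a$ and $\|a_t-a_{t'}\|\le L|t-t'|$. The setting of [6] is $\sigma=0$.

**Assumption 2.1.** The functions $f,\sigma,r$ are bounded and Lipschitz in $(x,a)$, and $\gamma\ge\gamma_0$. Here $\gamma_0\ge1$ is a sufficiently large constant. It depends only on the dimensions, on the bounds and Lipschitz constants of $f$ and $\sigma$, and on the exponent $s$ below.

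This is assumed throughout. For rates we also use the following.

**Assumption 2.2.** The data depend on $a$ only through $\Pi a$. An exponent $s\in[1,2]$ is given. If $s>1$, then $D_xf,D_x\sigma,D_xr$ are $(s-1)$-Hölder in $x$, uniformly in $a$.

Write $\mathcal L^a\phi=f(x,a)\cdot D_x\phi+\frac12\operatorname{tr}(\sigma\sigma^T(x,a)D_x^2\phi)$. The functions $Q$ and $Q^L$ satisfy the dynamic programming principle. They are the unique bounded uniformly continuous viscosity solutions of
$$\inf_a\{\gamma Q-\mathcal L^aQ-r(x,a)\}=0,\tag{2.1}$$
$$\gamma Q^L-\mathcal L^aQ^L-r(x,a)=L\|D_aQ^L\|_*,\tag{2.2}$$
respectively; see [7, 9]. We call $\sigma$ uniformly elliptic if $\sigma\sigma^T\ge c_0I$ for some $c_0>0$. We use the Evans–Krylov theorem in the following form.

**Proposition 2.3** ([16]). *If $\sigma$ is uniformly elliptic, then $Q\in C^2$ for every $\gamma>0$. Its $C^2(\mathbb R^n)$ norm is bounded in terms of $n$, $\gamma$, $c_0$ and the bounds and Lipschitz constants of the data.*

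## 3. Quantitative properties of $Q^L$

### 3.1. Regularity

We call the data *$K$-smooth*, for $K\ge1$, if $D_xf,D_x\sigma,D_xr$ are $K$-Lipschitz in $x$.

**Lemma 3.1.**

(a) *$Q$ and $Q^L$ are bounded and Lipschitz, uniformly in $L$. Changing the data by at most $\varepsilon$ in the supremum norm, within Assumption 2.1, changes them by at most $C\varepsilon$.*

(b) *$0\le Q^{L'}-Q^L\le C(L'-L)$ for $L\le L'$, and $Q^L\uparrow Q$ pointwise.*

(c) *For $K$-smooth data, $Q^L(\cdot,a)+CK|\cdot|^2$ is convex and*
$$|Q^L(x,a)-Q^L(x,b)|\le CK\|a-b\|/L.$$

*Proof.* Consider two trajectories driven by $W$ whose coefficients, at a common point, differ by at most $e_t$. Itô's formula and Gronwall's inequality give
$$\mathbb E|X_t-\tilde X_t|^2\le e^{C_0t}\Big(|x-\tilde x|^2+C\int_0^t\mathbb Ee_{t'}^2\,dt'\Big),\tag{3.1}$$
where $C_0$ depends only on the Lipschitz constants of $f$ and $\sigma$. Part (a) follows by using the same control, or its translate by a constant.

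For the estimate in (b), replace $a_t$ by $a+(L/L')(a_t-a)$. For the limit, truncate a given control, extend it by $a$ to negative times, and average it over a short past interval. The resulting Lipschitz controls converge to it in measure, and (3.1) applies.

For (c), let $X^\pm$ and $X$ start from $x\pm\xi$ and $x$ with the same control, and put $Z=X^++X^--2X$. For $F=f,\sigma,r$,
$$|F(X^+)+F(X^-)-2F(X)|\le C|Z|+K\big(|X^+-X|^2+|X^--X|^2\big).$$
After enlarging $C_0$ independently of $K$, we obtain first $\mathbb E|X_t^\pm-X_t|^4\le e^{C_0t}|\xi|^4$ and then $\mathbb E|Z_t|^2\le CK^2e^{C_0t}|\xi|^4$. Thus the second differences of every payoff are bounded by $CK|\xi|^2$, and the supremum is semiconvex.

Finally, move the action from $a$ to $b$ in time $t=\|a-b\|/L$. We may assume $t\le1$. Since $|\mathbb E(X_t-x)|+\mathbb E|X_t-x|^2\le Ct$, dynamic programming and semiconvexity give
$$Q^L(x,a)\ge\mathbb EQ^L(X_t,b)-Ct\ge Q^L(x,b)-CKt.\qquad\square$$

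### 3.2. Perturbation of the coefficients

For $\lambda>0$ and $z\in\mathbb R^{n+m}$, let
$$w(z)=\min_\zeta\Big\{Q^L(\zeta)+\frac{|z-\zeta|^2}{2\lambda}\Big\}.\tag{3.2}$$
Then $\inf Q^L\le w\le Q^L$ and $D^2w\le I/\lambda$, and $w$ inherits the Lipschitz constants of $Q^L$ in $x$ and in $a$. The next lemma is a form of shaking, proved by the standard argument for inf-convolutions [7].

**Lemma 3.2.** *At almost every point the following holds. For every vector $\tilde f$, every $n\times d'$ matrix $\tilde\sigma$, and every $d\times d'$ matrix $O$ with $OO^T=I$,*
$$\gamma w-\tilde f\cdot D_xw-\tfrac12\operatorname{tr}(\tilde\sigma\tilde\sigma^TD_x^2w)-r\ \ge\ L\|D_aw\|_*-C\Big(\lambda+|\tilde f-f|+\frac{|\tilde\sigma-\sigma O|^2}{\lambda}\Big).$$

*Proof.* Let $w$ be twice differentiable at $z$, and let $\zeta$ be the minimizer in (3.2). Then $P=Dw(z)=(z-\zeta)/\lambda$, so $|z-\zeta|\le C\lambda$. For $t>0$ put $X=D^2w(z)-tI<I/\lambda$, and define a symmetric matrix $Y$ by
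$$Y\xi\cdot\xi=\max_{\xi'}\{X\xi'\cdot\xi'-|\xi-\xi'|^2/\lambda\}.$$
The maximizer $\xi'$ is linear in $\xi$. Inserting it in
$$Q^L(\zeta+\xi)\ge w(z+\xi')-|z+\xi'-\zeta-\xi|^2/(2\lambda)$$
shows that $(P,Y)$ is a subjet of $Q^L$ at $\zeta$.

Apply the supersolution inequality for (2.2). In the definition of $Y$, let $\xi$ and $\xi'$ run through the columns of $\sigma(\zeta)O$ and of $\tilde\sigma$. Since $w(z)\ge Q^L(\zeta)$, we get
$$\gamma w(z)\ge r(\zeta)+f(\zeta)\cdot P_x+L\|P_a\|_*+\tfrac12\operatorname{tr}(\tilde\sigma\tilde\sigma^TX_{xx})-\frac{|\tilde\sigma-\sigma(\zeta)O|^2}{2\lambda}.$$
Let $t\to0$, and use $|z-\zeta|\le C\lambda$ and $|P|\le C$. $\square$

## 4. Rate of convergence of $Q^L(x,a)$ to $Q(x)$

### 4.1. A mollifier of variable shape

In Sections 4.1 and 4.2 the data are $K$-smooth and depend on $a$ only through $\Pi a$. Fix $q\ge4$ and scales $\varepsilon^2\le\varepsilon_0\le\varepsilon\le1$. Let $w$ be given by (3.2) with $\lambda=K\varepsilon^2$.

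Let $\rho$ be the probability density on $\mathbb R^n$ proportional to $(1+|z|^2)^{-n-3}$. It has a finite fourth moment, and
$$|D^j\rho|\le C(1+|z|)^{-j}\rho\quad(j=1,2),\qquad z\rho=-\frac12D\Big(\frac{1+|z|^2}{n+2}\,\rho\Big).\tag{4.1}$$
For bounded measurable $\phi$ on $\mathbb R^n$, define the smooth function
$$\overline\phi(x,J)=\int\phi(x+Jz)\rho(z)\,dz,\qquad (x,J)\in\mathbb R^n\times GL_n.$$

Let $\sigma_i$ be the columns of $\sigma$. For $b\in A$, with all coefficients evaluated at $(x,b)$, put
$$\hat f=\big(f,\ D_xf\,J+\varepsilon^2\sigma\sigma^TJ^{-T}\big),\qquad\hat\sigma_i=(\sigma_i,\ D_x\sigma_i\,J),$$
$$\hat{\mathcal L}^b\Phi=D\Phi[\hat f]+\tfrac12\sum_iD^2\Phi[\hat\sigma_i,\hat\sigma_i].$$
Thus the mollifier is carried by the linearized flow and is widened in the directions of the noise. We also set
$$N=1+(|J|/\varepsilon)^4+(\varepsilon_0|J^{-1}|)^q,\qquad T_b=N+\varepsilon^2|J^{-1}\sigma(x,b)|^2 .$$

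**Lemma 4.1.**

(a) *For bounded continuous $\phi$, we have $|(\gamma-\hat{\mathcal L}^b)\overline\phi|\le C\varepsilon^{-2}T_b\,\overline{|\phi|}$.*

(b) *For almost every $b\in A$,*
$$L\,\overline{\|D_aw(\cdot,b)\|_*}\ \le\ g(b):=(\gamma-\hat{\mathcal L}^b)\overline{w^b}-r(x,b)+C\lambda N .$$

(c) *We have $(\gamma-\hat{\mathcal L}^b)N\ge N$. For a large constant $C'$, the function $\Lambda=C'N+\log(\varepsilon^n/|\det J|)$ satisfies $\Lambda\ge N$ and $(\gamma-\hat{\mathcal L}^b)\Lambda\ge T_b$.*

*Proof.* For $\phi\in C_b^2$, with its derivatives evaluated at $y=x+Jz$,
$$\hat{\mathcal L}^b\overline\phi=\int\Big\{D\phi\cdot\big(\tilde f+\varepsilon^2\sigma\sigma^TJ^{-T}z\big)+\tfrac12\sum_iD^2\phi[v_i,v_i]\Big\}\rho\,dz,\tag{4.2}$$
where $\tilde f=f+D_xf\,Jz$ and $v_i=\sigma_i+D_x\sigma_i\,Jz$.

(a) Rewrite the derivatives as derivatives in $z$, which multiplies each vector field by $J^{-1}$, and integrate by parts. For an affine field $v=v'+v''z$, (4.1) gives
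$$|\operatorname{div}(v\rho)|\le C(|v'|+|v''|)\rho,\qquad|\operatorname{div}\operatorname{div}(v\otimes v\,\rho)|\le C(|v'|+|v''|)^2\rho .$$
Hence
$$|(\gamma-\hat{\mathcal L}^b)\overline\phi|\le C\big(1+|J^{-1}|+|J|^2|J^{-1}|^2+|J^{-1}\sigma|^2\big)\overline{|\phi|}.$$
Now $|J^{-1}|\le N/\varepsilon_0$ and $|J|^2|J^{-1}|^2\le N\varepsilon^2/\varepsilon_0^2$. Both are at most $N/\varepsilon^2$. The estimate extends to continuous $\phi$ by approximation.

(b) Let $\nu=\varepsilon^2(1+|z|^2)/(n+2)$. By the identity in (4.1),
$$\int D\phi\cdot\varepsilon^2\sigma\sigma^TJ^{-T}z\,\rho\,dz=\tfrac12\int\nu\operatorname{tr}(\sigma\sigma^TD^2\phi)\,\rho\,dz.$$
With the $n\times2d$ matrix $\tilde\sigma=[v_1,\dots,v_d,\sqrt\nu\,\sigma]$, formula (4.2) becomes
$$\hat{\mathcal L}^b\overline\phi=\int\big\{\tilde f\cdot D\phi+\tfrac12\operatorname{tr}(\tilde\sigma\tilde\sigma^TD^2\phi)\big\}\rho\,dz.$$
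For the semiconcave function $\phi=w^b$ this holds with "$\le$" and the pointwise Hessian, by mollification and Fatou's lemma.

Take $O=(1+\nu)^{-1/2}[I,\sqrt\nu\,I]$. Taylor's formula gives
$$|\tilde f-f(y,b)|+|\tilde\sigma-\sigma(y,b)O|\le C\big(K|Jz|^2+\sqrt\nu\,|Jz|+\nu\big)\le C\lambda\sqrt N(1+|z|^2).$$
Since $\rho$ is even, we also have $\overline{r(\cdot,b)}\ge r(x,b)-C\lambda N$. Integrating Lemma 3.2 against $\rho$ proves (b).

(c) In a direction $EJ$ with $E$ bounded, the first two derivatives of $N$ are $O(N)$. In the direction $\varepsilon^2\sigma\sigma^TJ^{-T}$, the matrix $JJ^T$ has derivative $2\varepsilon^2\sigma\sigma^T\ge0$. So in that direction $|J^{-1}|$ does not increase, and $|J|^2$ has derivative $2\varepsilon^2|\sigma|^2$. It follows that $\hat{\mathcal L}^bN\le(\gamma_0-1)N$ for large $\gamma_0$. The claims about $\Lambda$ then follow from
$$\hat{\mathcal L}^b\log|\det J|=\varepsilon^2|J^{-1}\sigma|^2+\operatorname{tr}D_xf-\tfrac12\sum_i\operatorname{tr}\big((D_x\sigma_i)^2\big)$$
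and $\log(\varepsilon^n/|\det J|)\ge-nN$. $\square$

The determinant plays the same role here as in the elliptical potential lemma for linear bandits [1].

### 4.2. The comparison estimate

For a superjet $(P,X)$ of $Q$ at $x$, write
$$\mathcal G(b)=\gamma Q(x)-f(x,b)\cdot P-\tfrac12\operatorname{tr}(\sigma\sigma^T(x,b)X)-r(x,b).$$
Up to sign, this is the advantage rate of [12]. By (2.1), $\min_A\mathcal G\le0$. If $\sigma$ is independent of $a$ or uniformly elliptic, then also
$$\max_A\mathcal G\le C.\tag{4.3}$$
In the first case the oscillation of $\mathcal G$ is at most $C(1+|P|)\le C$. In the second case $X\ge-CI$, by Proposition 2.3.

**Proposition 4.2.** *For $x\in\mathbb R^n$ and $a\in A$,*
$$Q(x)\le\int Q^L(x+\varepsilon_0z,a)\rho(z)\,dz+CK\varepsilon^2+\frac{CB}{L\varepsilon^2}\Big(1+\log\frac\varepsilon{\varepsilon_0}\Big)$$
*with $B=K$. The same holds with $B=1$ if $\sigma$ is independent of $a$ or uniformly elliptic, and*
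$$L\varepsilon_0^2\lambda^{2/q}\ge1.\tag{4.4}$$

*Proof.* Put $\eta=B/(L\varepsilon^2)$. For $\mu>0$ and a large constant $C_1$, let
$$\Phi(x,J)=\overline{w^a}+C_1(\lambda N+\eta\Lambda)+\mu\sqrt{1+|x|^2}.$$
It suffices to show that $Q<\Phi$, because we can then take $J=\varepsilon_0I$ and let $\mu\to0$. Suppose this fails. Since $\Phi\to\infty$ as $|x|+|J|+|J^{-1}|\to\infty$, the function $Q(x)-\Phi(x,J)$ attains a nonnegative maximum. Everything below is evaluated at that point, and the other constants do not depend on $C_1$.

*Step 1: the equation for $Q$.* We have $D_J\Phi=0$ and $D_J^2\Phi\ge0$. For $t>0$ define $X$ by
$$X\xi\cdot\xi=\min_\Xi\big\{D^2\Phi[(\xi,\Xi),(\xi,\Xi)]+t|\Xi|^2\big\}.$$
The minimizer is linear in $\xi$, so $(D_x\Phi,X)$ is a superjet of $Q$. Taking $(\xi,\Xi)=\hat\sigma_i$ gives
$$\Gamma_b:=\gamma Q-\hat{\mathcal L}^b\Phi-r(x,b)\le\mathcal G(b)+Ct|J|^2 .$$
Let $t\to0$. Then $\min_A\Gamma_b\le0$, and $\max_A\Gamma_b\le C$ when (4.3) holds.

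*Step 2: the equation for $Q^L$.* Put $\omega=\max_{b,b'\in A}\overline{|w^b-w^{b'}|}$. The function $g$ is continuous in $b$. Lemma 4.1(b), integrated along segments in $A$, gives
$$g\ge0\ \text{ on }A,\qquad L\omega\le C\max_Ag.\tag{4.5}$$
We have $Q\ge\Phi$, and $(\gamma-\mathcal L^b)\sqrt{1+|x|^2}\ge0$ for large $\gamma_0$. So Lemma 4.1(c) gives
$$\Gamma_b\ge(\gamma-\hat{\mathcal L}^b)\overline{w^a}-r(x,b)+C_1(\lambda N+\eta T_b).$$
Applying Lemma 4.1(a) to $w^b-w^a$, we obtain, for all $b\in A$,
$$0\le g(b)\le\Gamma_b+(C_2-C_1)\lambda N+(C_2L\omega-C_1B)\frac{T_b}{L\varepsilon^2}.\tag{4.6}$$
For large $C_1$ this contradicts $\min_A\Gamma_b\le0$, provided that $L\omega\le CB$.

*Step 3: the bound on $\omega$.* For $B=K$, the bound is Lemma 3.1(c). Let $B=1$. Since $Q\ge\Phi$, we have $C_1(\lambda+\eta)N\le C$. Hence, by (4.4),
$$\frac{T_b}{L\varepsilon^2}\le\eta N+\frac{CN^{2/q}}{L\varepsilon_0^2}\le C\,C_1^{-2/q}.$$
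For $C_1\ge C_2$, (4.5), (4.6) and $\max_A\Gamma_b\le C$ now give
$$L\omega\le C+C\,C_1^{-2/q}L\omega .$$
For large $C_1$ the last term is absorbed, and $L\omega\le C$. $\square$

### 4.3. Upper bounds

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. For $L\ge1$ put $L_s=L/(1+(s-1)\log L)$. Then, on $\mathbb R^n\times A$:*

(i) *$0\le Q-Q^L\le CL_s^{-s/4}$;*

(ii) *$Q-Q^L\le CL_s^{-s/(s+2)}$ if $\sigma$ does not depend on $a$;*

(iii) *$Q-Q^L\le CL^{-s/(s+2)}$ if $\sigma$ is uniformly elliptic.*

*Proof.* We may assume that $L$ is large. Mollify the data in $x$ at a small scale $\varepsilon$, with an even, nonnegative, compactly supported kernel. By Lemma 3.1(a), this changes $Q$ and $Q^L$ by at most $C\varepsilon^s$. The new data are $K$-smooth with $K=C\varepsilon^{s-2}$, where $C\ge1$. They retain the hypothesis of (ii) or (iii). We work with these data, so $\lambda=C\varepsilon^s$. Fix $q=\max\{4,2s/(2-s)\}$ if $s<2$, and $q=4$ if $s=2$.

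For (i) and (ii), take $\varepsilon_0=\varepsilon^s$. Since $Q^L$ is Lipschitz, Proposition 4.2 gives
$$Q-Q^L\le C\varepsilon^s+\frac{CB}{L\varepsilon^2}\Big(1+(s-1)\log\frac1\varepsilon\Big).$$
The choice $B=K$ and $\varepsilon=L_s^{-1/4}$ proves (i). It also proves (ii) for $s=2$. For (ii) with $s<2$, take $B=1$ and $\varepsilon=L_s^{-1/(s+2)}$. This is allowed because $L\varepsilon_0^2\lambda^{2/q}\ge\varepsilon^{s-2+2s/q}\ge1$.

For (iii), take $B=1$ and $\varepsilon_0=\varepsilon=L^{-1/(s+2)}$. Then (4.4) holds, and
$$\int Q^L(x+\varepsilon z,a)\rho(z)\,dz\ge Q(x)-C\varepsilon^s .$$
By Lemma 3.1(c) and $Q^L\le Q$,
$$Q^L(x,a)\ge2Q^L(x+\varepsilon z,a)-Q(x+2\varepsilon z)-C\varepsilon^s|z|^2 .$$
Proposition 2.3 gives $\int Q(x+2\varepsilon z)\rho\,dz\le Q(x)+C\varepsilon^2$. Integrating the last display against $\rho$ proves (iii). $\square$

**Remark 4.4.** The theorem holds for any $\gamma>0$ for which $Q$ has the regularity required of $r$. In particular, (iii) holds for every $\gamma>0$.

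To see this, apply the theorem with a large discount $\gamma+\gamma'$ and the reward $r+\gamma'Q$. By uniqueness in (2.1), the unrestricted value is still $Q$. By uniqueness in (2.2), $Q^L$ is the restricted value for this discount and the reward $r+\gamma'Q^L$. So $e=\sup_{\mathbb R^n\times A}(Q-Q^L)$ is at most the stated bound plus $\gamma'e/(\gamma+\gamma')$, and the last term can be absorbed.

### 4.4. Sharpness

**Theorem 4.5.** *Let $s\in[1,2]$ and $\gamma>0$. There are bounded Lipschitz data satisfying Assumption 2.2, and independent of $L$, such that for all $L\ge1$:*

(i) *$\sup_x\inf_a(Q-Q^L)\ge cL^{-s/(s+2)}$, in an example with $n=1$, $f=0$ and $\sigma=1$;*

(ii) *$\sup_x\inf_a(Q-Q^L)\ge cL^{-s/4}$, in an example with $n=2$.*

*For $s=2$, the data in (i) can be chosen with bounded $x$-derivatives of all orders.*

*Proof.* By monotonicity in $L$, we may assume that $L$ is large. Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put
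$$\phi_k(y)=2^{-ks}\sin(2^ky),\qquad\phi(x)=\sum_{k\ge0}(\chi\phi_k)(x-2k).$$
This function has the regularity required in Assumption 2.2. Let $m=1$, $X_t=2k+W_t$ and $\varepsilon=2^{-k}$, where $k$ is large and $L\varepsilon^2\ge1$. For an $L$-Lipschitz control, which we may clip to $[-1,1]$, set
$$I_1=\int_0^1\big(|\phi(X_t)|-a_t\phi(X_t)\big)dt,\qquad I_2=\int_0^1(1-|a_t|)^2dt .$$

Divide $[0,1]$ into intervals of length $\varepsilon^2$. Call an interval good if each of the inequalities $\sin(W_t/\varepsilon)\ge\frac12$ and $\sin(W_t/\varepsilon)\le-\frac12$ holds during at least a quarter of it. By scaling, periodicity and the support theorem, each interval is good with conditional probability bounded below, given the past. By the law of large numbers, a fixed positive proportion of the intervals is good with probability tending to one. With probability at least $c$, this happens and also $\sup_{t\le1}|W_t|\le\frac12$.

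Consider a good interval on this event. If $a_t$ has no zero there, the interval contributes at least $\varepsilon^{s+2}/8$ to $I_1$. If $a_t$ has a zero, then $|a_t|\le\frac12$ for a time at least $1/(2L)$, and the interval contributes at least $1/(8L)$ to $I_2$. Therefore, for every such control,
$$\mathbb P\Big(I_1\ge c\varepsilon^s\ \text{ or }\ I_2\ge\frac c{L\varepsilon^2}\Big)\ge c.\tag{4.7}$$

(i) Let $r=a\phi(x)-(1-|a|)^2$ for $a\in[-1,1]$. Then $Q=\mathbb E\int e^{-\gamma t}|\phi(X_t)|\,dt$, and each $L$-Lipschitz control loses at least $e^{-\gamma}\mathbb E(I_1+I_2)$. Choose $\varepsilon$ comparable to $L^{-1/(s+2)}$ in (4.7).

(ii) Add a state $dY_t=(1-|a_t|)\,dW'_t$ with $Y_0=0$, where $W'$ is independent of $W$. Let
$$r=a\phi(x)-\psi(y),\qquad\psi(y)=\big(y^2/(1+y^2)\big)^{s/2}.$$
Controls with values $\pm1$ keep $Y$ at zero, so $Q(x,0)$ is the same as in (i). Choose $\varepsilon$ comparable to $L^{-1/4}$. If the first alternative in (4.7) has probability at least $c/2$, we are done.

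Otherwise $\mathbb P(I_2\ge c_1\varepsilon^2)\ge c/2$ for a fixed $c_1>0$. Let $\tau$ be the first time at which $|Y|=c_2\varepsilon$. We have $I_2=\langle Y\rangle_1$ and $\mathbb E\langle Y\rangle_{\tau\wedge1}\le c_2^2\varepsilon^2$. Hence, for small $c_2$,
$$\mathbb P(\tau\le1)\ge c/2-c_2^2/c_1\ge c/4.$$
Since $\psi''\ge-C\psi$ as measures, the Itô–Tanaka formula shows that $e^{Ct}\psi(Y_t)$ is a submartingale. Thus $\mathbb E\psi(Y_t)\ge c'\varepsilon^s$ for $1\le t\le2$, which proves (ii).

For the last assertion, let $s=2$, $m=2$ and $y_k=x-2k$. In (i), write $a_1$ for $a$ and replace $a_1\phi(x)$ by
$$\sum_k\chi(y_k)\Big\{a_1\big[\phi_k(a_2)+\phi_k'(a_2)(y_k-a_2)\big]-(y_k-a_2)^2\Big\}.$$
This is Lipschitz in $a$ and has bounded $x$-derivatives of all orders. Since $|\phi_k''|\le1$, its maximum over $a_2\in[-1,1]$ is $a_1\phi(x)$. So $Q$ is unchanged and $Q^L$ does not increase. $\square$

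## 5. Stability of Hamilton–Jacobi based Q-learning

### 5.1. The iteration

Let $0<h\le1/(2\gamma)$, $\beta=1-\gamma h$ and $\delta=Lh$. Fix a Borel map $e$ with $\|e(P)\|\le1$ and $P\cdot e(P)=\|P\|_*$. Let $x'$ be the state reached from $x$ by holding $a$ for a time $h$. The regression target is
$$\mathcal TF(x,a)=hr(x,a)+\beta\,\mathbb E\,F\big(x',\,a+\delta e(D_aF(x',a))\big).$$
This is the target of [6, 13], in the version with one network and with the gradient taken at the new state.

**Definition 5.1.** A *$(\kappa,R)$-averager* is a probability kernel $S$ on $\mathbb R^{n+m}$ that preserves affine functions and has the following two properties:

1. $\int\big(|y-x|/h+|b-a|/\delta\big)^3\,S((x,a),d(y,b))\le R$.
2. For every Borel $v\ge0$ of at most cubic growth, $Sv$ is $C^1$ in $a$ and $\delta\|D_aSv\|_*\le\kappa Sv$.

An example is convolution in $a$ with the density proportional to $e^{-\kappa\|a\|/\delta}$. It may be preceded by multilinear interpolation from a grid of mesh $h$ in $x$ and $\delta$ in $a$. Putting the derivative on the kernel is familiar from probabilistic schemes such as [8].

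We study the iteration
$$Q_{j+1}=S\mathcal TQ_j,$$
where $Q_0$ is any bounded Borel function that is differentiable in $a$. Constants may now depend on $\kappa$ and $R$. Put
$$\theta=\min\{1,\ e^{-\kappa}/\kappa-1\}.$$
The next lemma shows that a gradient step always realizes at least the fraction $\theta$ of the speed $L$.

**Lemma 5.2.** *Let $U$ be bounded and Borel, with $U\ge\alpha-\psi$. Here $\alpha$ is affine with $D_a\alpha=P$, and $\psi\ge0$ is Borel of at most cubic growth. If $a'=a+\delta e(D_aSU(x,a))$, then*
$$SU(x,a')\ge\alpha(x,a)+\theta\delta\|P\|_*-S\psi(x,a)-S\psi(x,a').$$

*Proof.* Write $U=\alpha+v-\psi$ with $v\ge0$. Put $G=D_aSU(x,a)-P$ and $e=e(P+G)$. Then
$$P\cdot e=\|P+G\|_*-G\cdot e\ge\|P\|_*-2\|G\|_*,\qquad P\cdot e\ge-\|P\|_*.$$
Averaging these with weights $(1\pm\theta)/2$ gives $P\cdot e\ge\theta\|P\|_*-(1+\theta)\|G\|_*$. Since $(1+\theta)\kappa\le e^{-\kappa}$, property 2 gives
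$$(1+\theta)\delta\|G\|_*\le e^{-\kappa}(Sv+S\psi)(x,a),\qquad Sv(x,a')\ge e^{-\kappa}Sv(x,a).$$
Insert these in $SU(x,a')=\alpha(x,a)+\delta P\cdot e+(Sv-S\psi)(x,a')$. The terms containing $v$ cancel. $\square$

**Proposition 5.3.** *We have*
$$\limsup_{j\to\infty}\ \sup\,(Q^\ell-Q_j)\le C\Big(\sqrt h+\frac{L^2h}{\theta L-\ell}\Big)\qquad\text{if }0\le\ell<\theta L,$$
$$\limsup_{j\to\infty}\ \sup\,(Q_j-Q^\ell)\le C\Big(\sqrt h+\frac{L^2h}{\ell-L}\Big)\qquad\text{if }L<\ell\le2L .$$

*Proof.* Let $\Delta\le L$ be the relevant denominator, and put $\tau=\sqrt h+L^2h/\Delta\ge\sqrt h+\delta$. For a large constant $H_0$, let
$$\Psi(x,a)=|x|^2/\tau+H|a|^3,\qquad H=H_0/(\Delta\tau).$$
Then $H\delta^2\le H_0h$.

For the first estimate, suppose that $U$ is bounded and that
$$U(z)\ge Q^\ell(\zeta)-\Psi(z-\zeta)-k\qquad\text{for all }z,\zeta.\tag{5.1}$$
We claim that $\mathcal TSU$ satisfies (5.1) with $\beta k+Ch\tau$ in place of $k$.

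Fix $z=(x,a)$ and $\zeta=(y,b)$, and put $v=a-b$. Run a nearly optimal $\ell$-Lipschitz control from $\zeta$ for a time $h$, using the Brownian motion that defines $x'$. Call its endpoint $\zeta'=(y',b')$. Dynamic programming, Young's inequality and (3.1) give
$$Q^\ell(\zeta)\le hr(z)+\beta\,\mathbb EQ^\ell(\zeta')+h(|x-y|^2+|v|^2)/\tau+Ch\tau,\tag{5.2}$$
$$\beta\,\mathbb E|x'-y'|^2\le(1-h)|x-y|^2+Ch(|v|^2+\delta^2).\tag{5.3}$$

For each realization, put $v'=a-b'$ and expand $\Psi(\cdot-\zeta')$ to first order at $(x',a)$. For an increment $\xi$, the remainder is at most $|\xi_x|^2/\tau+CH(|v'||\xi_a|^2+|\xi_a|^3)$. Applying Lemma 5.2 to (5.1), with $\zeta'$ in place of $\zeta$, gives
$$SU(x',a')\ge Q^\ell(\zeta')-k-\Psi(x'-y',v')+3H\theta\delta|v'|\|v'\|_*-E,$$
where $E=Ch\big(\tau+H_0(|v|+\delta)\big)$.

By convexity, $|v'|^3\le|v|^3+3\ell h|v'|\|v'\|_*$. Also $|v-v'|\le C\delta$. After enlarging the constant in $E$, we get
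$$SU(x',a')\ge Q^\ell(\zeta')-k-\Psi(x'-y',v)+cH_0h|v|^2/\tau-E.\tag{5.4}$$
Combining (5.2), (5.3) and (5.4), and using $\frac12\le\beta\le1$,
$$\mathcal TSU(z)-Q^\ell(\zeta)+\Psi(z-\zeta)+\beta k\ \ge\ h\Big[(cH_0-C)\frac{|v|^2}\tau-CH_0(|v|+\tau)\Big].$$
Once $H_0$ is fixed and large, the right side is at least $-Ch\tau$. This proves the claim.

Now start from $U=\mathcal TQ_0$ and iterate. The resulting constants $k$ have upper limit at most $C\tau$. Applying $S$ to (5.1) with $\zeta=z$ costs only $C(h^2/\tau+H\delta^3)\le C\tau$. This proves the first estimate.

For the second, assume $U(z)\le Q^\ell(\zeta)+\Psi(z-\zeta)+k$, and use the control $b_t=b+\ell t\,e(v)$. Then (5.3) still holds. Inequality (5.2) holds with its direction and the signs of its error terms reversed. Moreover,
$$v\cdot\big((a'-a)-(b'-b)\big)\le-h\Delta\|v\|_*.$$
Expanding $|\cdot|^3$ at $v$ and applying $S$ gives
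$$SU(x',a')\le Q^\ell(\zeta')+k+\Psi(x'-y',v)-cH_0h|v|^2/\tau+E.$$
This is the mirror image of (5.4), and the same computation finishes the proof. $\square$

### 5.2. The exact thresholds

Let $\kappa_1=0.3517\ldots$ solve $2\kappa e^\kappa=1$, and let $\kappa_2=0.5671\ldots$ solve $\kappa e^\kappa=1$. In the next theorem $\kappa$ and $R$ are fixed. An iterated limit means that the upper limit of the error as $j\to\infty$ tends to zero.

**Theorem 5.4.**

(i) *If $\kappa\le\kappa_1$ and $L$ is fixed, then $Q_j\to Q^L$ uniformly, as $j\to\infty$ and then $h\to0$.*

(ii) *If $\kappa<\kappa_2$, then $Q_j\to Q$ pointwise, as $j\to\infty$ and then $L\to\infty$ with $Lh\to0$.*

(iii) *Statement (i) fails for every $\kappa>\kappa_1$, and (ii) fails for every $\kappa>\kappa_2$. The failures occur for $f=\sigma=0$ and $r=\arctan a$, with suitable averagers and initial data satisfying $\sup|Q_0-Q^L|\le Ch$. In the second case the limit is the infimum of the payoff over all controls.*

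(iv) *For $\kappa\ge3$, both failures occur for linear interpolation on the grid $\frac\delta3\mathbb Z$, followed by convolution with the density proportional to $e^{-\kappa|a|/\delta}$.*

The failures come from ripples at the scale of the action step that reproduce themselves. To describe them, let $Z\subset\mathbb R$ be discrete and $P$-periodic. Let $S_1v(y)=\sum_{l\in Z}k_l(y)v(l)$, with $C^1$ weights satisfying
$$k_{l+P}(y+P)=k_l(y),\quad0<k_l(y)\le Ce^{-c|y-l|},\quad|k_l'|\le\kappa k_l,\quad\sum_lk_l=1,\quad\sum_llk_l(y)=y.$$
Then $Sv(a)=\sum_lk_l(a/\delta)v(\delta l)$ is a $(\kappa,R)$-averager, with $R$ independent of $\delta$.

A *pattern of speed $\vartheta$* is a sequence of functions $u_j:Z\to\mathbb R$, periodic in $j$, such that $u_j(l)-l$ is $P$-periodic in $l$ and
$$s_j(i):=\operatorname{sgn}(S_1u_j)'(i)\ne0,\qquad S_1u_j\big(i+s_j(i)\big)=u_{j+1}(i)+\vartheta\qquad(i\in Z).$$

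**Lemma 5.5.** *Let $f=\sigma=0$ and $r=\arctan a$, and suppose that $S_1$ has a pattern of speed $\vartheta$. For $L\ge1$ and small $\delta$, there is $Q_0$ with $\sup|Q_0-Q^L|\le Ch$ such that*
$$Q_j(a)=\mathbb E\sum_{k<j}h\beta^kr(a+\delta Y_k)+O(\delta+\beta^j).$$
*The random variables $Y_k$ may depend on $j$ and $a$, and satisfy $\mathbb E|Y_k-\vartheta k|^2\le Ck$.*

The proof is in the Appendix.

*Proof of Theorem 5.4.* In (i), $\theta=1$. Use Proposition 5.3 with $\ell=L(1\pm\sqrt h)$, and Lemma 3.1(b). In (ii), $\theta>0$. Use $\ell=\theta L/2$ and $\ell=2L$, and again Lemma 3.1(b).

Suppose now that there is a pattern of speed $\vartheta<1$. For fixed $L$, the iterates in Lemma 5.5 tend to
$$\int_0^\infty e^{-\gamma t}\arctan(a+\vartheta Lt)\,dt<Q^L(a).$$
If $\vartheta<0$, then $\mathbb P(Y_k>\vartheta k/2)\le C/k$. So when $L\to\infty$ and $Lh\to0$, the iterates tend to $-\pi/(2\gamma)$, whereas $Q=\pi/(2\gamma)$. It remains to construct patterns.

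(iii) Let $\kappa>\kappa_1$ and choose any $\vartheta\in(\theta,1)$. We can take $\vartheta<0$ if $\kappa>\kappa_2$. Choose $\kappa'<\kappa$ with $(1+\vartheta)\kappa'e^{\kappa'}>1$, and put $M=5e^\kappa$. For large $P$ there is a $P$-periodic $C^1$ function $\varphi$ with values in $(0,1)$ such that $|\varphi'|\le\kappa'\min\{\varphi,1-\varphi\}$ and
$$M\varphi(-1)=1+\vartheta,\qquad M\varphi'(0)<-1,\qquad M(1-\varphi)=1-\vartheta\ \text{ on }[P/2,P/2+1].$$
Indeed, on $[-1,0]$ let $(\log\varphi)'=\kappa'$, except on a very short final interval where it passes to $-\kappa'$. Then $\varphi<\frac12$ there, and $M\varphi'(0)$ is close to $-(1+\vartheta)\kappa'e^{\kappa'}$. A large period leaves room to join the prescribed pieces.

Let $S'$ and $S''$ be linear interpolation from $P\mathbb Z$ and from $P\mathbb Z+P/2$, respectively. Follow each by convolution with the density proportional to $e^{-(\kappa-\kappa')|y|}$. Then $S_1=(1-\varphi)S'+\varphi S''$ has admissible weights.

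Put $u(l)=l$ on $P\mathbb Z$ and $u(l)=l+M$ on $P\mathbb Z+P/2$. Then $S_1u(y)=y+M\varphi(y)$. Its derivative is negative on the first lattice and equals $1$ on the second. The conditions on $\varphi$ show that $u_j=u$ is a pattern of speed $\vartheta$.

(iv) Let $\omega$ take the values $1,1,-1,-1$ on the residues $0,1,2,3$ modulo $4$. Put $b=\kappa/3\ge1$. Let $F$ be the linear interpolant of $\omega$, convolved with $\frac b2e^{-b|t|}$. Then $F-b^{-2}F''$ equals the interpolant. Solving this equation gives, at integers $t$,
$$F(t)=\mu\,\omega(t),\quad F'(t)=\mu'\omega(t+1),\qquad\mu=1-\frac{\tanh b}b>0,\quad\mu'=1-\frac1{\cosh b}>\frac13.$$
On $Z=\frac13\mathbb Z$, put $u_j(i)=i+\omega(t)$ with $t=3i+j$. Then $(S_1u_j)'(i)=1+3\mu'\omega(t+1)$, so $s_j(i)=\omega(t+1)$. For either sign, $\omega(t+3s_j(i))=-1$. Thus $S_1u_j(i+s_j(i))=u_{j+1}(i)-\mu$, and we have a pattern of speed $-\mu<0$. $\square$

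Combining Proposition 5.3, at $\ell=\theta L/2$ and $\ell=2L$, with Theorem 4.3 gives a rule for choosing $L$.

**Corollary 5.6.** *Let Assumption 2.2 hold with $s=1$, and let $\kappa<\kappa_2$ and $L\ge1$. Then*
$$\limsup_{j\to\infty}\ \sup_{\mathbb R^n\times A}|Q_j-Q|\le C\big(Lh+L^{-1/4}\big),$$
*so $L=h^{-4/5}$ gives the error $O(h^{1/5})$. If $\sigma$ is uncontrolled or uniformly elliptic, then $L^{-1/3}$ replaces $L^{-1/4}$, and $L=h^{-3/4}$ gives $O(h^{1/4})$.*

## 6. Discussions

The exponents have a simple interpretation. A controller that reacts to the state at resolution $\varepsilon$ loses $\varepsilon^s$. It must change its action once per time $\varepsilon^2$, so it spends a fraction $1/(L\varepsilon^2)$ of its time in transit. If the advantage rate is bounded, the transit costs an amount proportional to this fraction. If the transit can create noise in a direction that otherwise has none, the cost is this fraction to the power $s/2$.

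Several questions remain open. We do not know whether the logarithm in Theorem 4.3(i) and (ii) is needed for $s>1$. Smoothness in the action as well as in the state might improve the exponent $1/2$. Theorem 5.4 does not decide the endpoint $\kappa=\kappa_2$, and its thresholds are exact for the whole class of averagers, so a particular averager may tolerate a larger $\kappa$. The theorem identifies one mechanism of instability at large $Lh$. Since neural network regression is not an averager, it does not show that this mechanism caused the fluctuations observed in [6].

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS (2011).

[2] G. Barles and E. R. Jakobsen, *Error bounds for monotone approximation schemes for Hamilton–Jacobi–Bellman equations*, SIAM J. Numer. Anal. 43 (2005).

[3] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal. 4 (1991).

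[4] E. N. Barron, L. C. Evans and R. Jensen, *Viscosity solutions of Isaacs' equations and differential games with Lipschitz controls*, J. Differential Equations 53 (1984).

[5] A. Basti and F. Camilli, *Convergence of nonmonotone schemes to viscosity solutions via local comparison*, arXiv:2611.29522.

[6] N. Cho and Y. Kim, *On the stability of Lipschitz continuous control problems and its application to reinforcement learning*, arXiv:2404.13316.

[7] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. 27 (1992).

[8] A. Fahim, N. Touzi and X. Warin, *A probabilistic numerical method for fully nonlinear parabolic PDEs*, Ann. Appl. Probab. 21 (2011).

[9] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[10] G. J. Gordon, *Stable function approximation in dynamic programming*, ICML (1995).

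[11] E. R. Jakobsen, A. Picarelli and C. Reisinger, *Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems*, Electron. Commun. Probab. 24 (2019).

[12] Y. Jia and X. Y. Zhou, *q-Learning in continuous time*, J. Mach. Learn. Res. 24 (2023).

[13] J. Kim, J. Shin and I. Yang, *Hamilton–Jacobi deep Q-learning for deterministic continuous-time systems with Lipschitz continuous controls*, J. Mach. Learn. Res. 22 (2021).

[14] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields 117 (2000).

[15] S. Pradhan and S. Yüksel, *Near optimality of Lipschitz and smooth policies in controlled diffusions*, arXiv:2405.16223.

[16] M. V. Safonov, *On the classical solution of nonlinear elliptic equations of second order*, Math. USSR-Izv. 33 (1989).

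[17] C. Tallec, L. Blier and Y. Ollivier, *Making deep Q-learning methods robust to time discretization*, ICML (2019).

## 7. Appendix

### 7.1. Proof of Lemma 5.5

Here $Q^L(a)=\int_0^\infty e^{-\gamma t}r(a+Lt)\,dt$ and $|r''|\le r'$. Hence
$$r'/(\gamma+L)\le(Q^L)'\le\pi/L.$$
For $i\in Z$, define $V_0^i=Q^L$ and
$$V_{j+1}^i(a)=hr\big(a-\delta(u_{j+1}(i)-i)\big)+\beta\sum_lp_{il}V_j^l(a+\delta\xi_{il}),\tag{7.1}$$
where $p_{il}=k_l(i+s_j(i))$ and $\xi_{il}=u_j(l)-u_{j+1}(i)$. These functions are $P$-periodic in $i$. The definition of a pattern and the decay of the weights give, for small $\delta$,
$$\sum_lp_{il}\xi_{il}=\vartheta,\qquad\sum_lp_{il}(1+\xi_{il}^2)e^{\delta|\xi_{il}|}\le C.\tag{7.2}$$

Put $U_j(\delta i)=V_j^i(\delta u_j(i))$ and $Q_0=SU_0$. Then $|Q_0-Q^L|\le C\delta/L=Ch$, and (7.1) says that
$$U_{j+1}(\delta i)=hr(\delta i)+\beta\,SU_j\big(\delta i+\delta s_j(i)\big).$$
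So $Q_j=SU_j$ for all $j$, provided that $(SU_j)'(\delta i)$ has the sign $s_j(i)$. We now prove this.

By induction, each $V=V_j^i$ satisfies $0<V'\le1/\gamma$ and $|V''|\le V'$. In particular, $e^{-|t|}\le V'(a+t)/V'(a)\le e^{|t|}$. Let $G_j=\min_i(V_j^i)'$. Since $h\le\delta$, (7.1) and Jensen's inequality give
$$G_{j+1}\ge e^{-C\delta}(hr'+G_j).$$
By induction, $G_j\ge cr'/L$ for a small $c>0$. That is, $hr'\le C\delta G_j$.

There are finitely many classes of nodes modulo $P$, and each receives weight bounded below from $p_{i\cdot}$. Hence $(p_{il})$ contracts the oscillation of periodic sequences by a fixed factor $\varrho<1$. Define
$$A_j=\sup_a\frac{\operatorname{osc}_i(V_j^i)'(a)}{G_j(a)},\qquad B_j=\sup_a\frac{\operatorname{osc}_iV_j^i(a)}{G_j(a)},$$
so that $A_0=B_0=0$. Differentiating (7.1) gives
$$(V_{j+1}^i)'=hr'+\beta\sum_lp_{il}(V_j^l)'+O\big(\delta(1+A_j)G_j\big).$$
Thus $A_{j+1}\le e^{C\delta}\big(\varrho A_j+C\delta(1+A_j)\big)$, and so $A_j\le C\delta$ for small $\delta$. Taylor's formula and (7.2) now give
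$$V_{j+1}^i=hr+\beta\sum_lp_{il}V_j^l+\beta\vartheta\delta G_j+O(\delta^2G_j).$$
Thus $B_{j+1}\le e^{C\delta}(\varrho B_j+C\delta^2)$, and so $B_j\le C\delta^2$.

At $a=\delta i$, these bounds yield
$$U_j(\delta l)=V_j^i(a)+\delta G_j(a)\big(u_j(l)-i\big)+O\big(\delta^2G_j(a)(1+|l-i|^2)e^{\delta|l-i|}\big).$$
Multiply by $k_l'(i)/\delta$ and sum over $l$. Since $\sum_lk_l'=0$,
$$(SU_j)'(\delta i)=G_j(\delta i)\big[(S_1u_j)'(i)+O(\delta)\big].$$
The numbers $(S_1u_j)'(i)$ take finitely many values, all nonzero. So the sign is $s_j(i)$ for small $\delta$, as required.

Finally, $Q_j(a)=\sum_lk_l(a/\delta)V_j^l(a)+O(\delta)$. Unroll (7.1) along the Markov chain with transition probabilities $p_{il}$, and let $Y_k$ be the sum of its first $k$ increments $\xi_{il}$. This gives the stated formula for $Q_j$. By (7.2), $Y_k-\vartheta k$ is a martingale whose increments have bounded variance, so $\mathbb E|Y_k-\vartheta k|^2\le Ck$. $\square$
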